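# The inverse problem for univariate $k$-mean clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimal within group sums-of-squares $W_1,W_2,\dots$ of a distribution on the line are treated as data from which the distribution is to be recovered. Every strictly convex sequence decreasing to zero is shown to occur, and no nondegenerate distribution with finite variance is determined, up to translation, by its sequence. Uniqueness does hold among symmetric densities on compact intervals which are sufficiently close to uniform, in a sense weaker than $C^2$. For a small $\varepsilon>0$, every sequence within $\varepsilon k^{-4}$ of $1/(12k^2)$ comes from such a density, and the order $k^{-4}$ is best possible.

*AMS Subject Classification:* 62H30, 62E10, 34A55

*Keywords:* Split function; Elbow plot; Quantization error; Identifiability; Inverse spectral problem

## 1. Introduction

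Hartigan (1978) and Pollard (1981, 1982) developed the large sample theory of $k$-mean clustering. Serinko and Babu (1992, 1995), working with the split function, extended it to singular Hessians and to non-i.i.d. observations. That theory concerns the location of the maximum of the split function for fixed $k$. The value of the maximum is the variance less the minimal within group sum-of-squares $W_k$. The sequence $(W_k)_{k\ge1}$, here called the *profile*, is the population version of the elbow plot. This note asks which sequences are profiles, and whether the profile determines the population.

Two general facts about profiles are known. A profile is convex (Wu, 1991; Aggarwal et al., 1994; see Grønlund et al., 2017). Also, if a moment of order greater than two is finite, then $12k^2W_k\to(\int f^{1/3})^3$, where $f$ is the density of the absolutely continuous part (Graf and Luschgy, 2000, Theorem 6.2). The latter recovers one number from the profile. I know of no earlier theorem which prescribes the whole profile or recovers a density from it.

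The first set of results assumes only a finite variance. A change of the odds scale gives every nondegenerate distribution a one-parameter family with the same profile (Proposition 1). Every strictly convex sequence decreasing to zero is a profile, and the profiles which reach zero are characterized completely (Theorem 1). In particular, some discrete distribution has the same $W_k$ as the normal for every $k$.

The second set concerns positive densities on compact intervals. Among symmetric densities near the uniform, the profile determines the density, and the terms of the profile can be moved independently by small multiples of $k^{-4}$ (Theorem 2). Without symmetry, each of these profiles belongs to an infinite-dimensional family. Thus the limiting gap curve of Tibshirani et al. (2001), which compares a population with a uniform reference, is exactly flat for an infinite-dimensional family of densities. In a suitably compact class of smooth symmetric densities, however far from uniform, the profile leaves at most finitely many parameters undetermined (Theorem 3). It leaves none among symmetric densities near one proportional to $(1+\gamma x^2)^{-3/2}$ on $[-1,1]$ (Theorem 4).

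Theorem 1 is a nonlinear counterpart of the theorem of Bernstein (1938) on prescribed errors of approximation. Theorem 2 is modelled on the inverse Sturm–Liouville theory of Borg (1946) and Pöschel and Trubowitz (1987). Its closest relatives are the deformation rigidity theorems for symmetric billiard tables of De Simoi et al. (2017), Baracco et al. (2024) and Fierobe et al. (2024). The idea of making the extremal configurations nearly equally spaced, and then inverting a sum of Fourier coefficients over the multiples of $k$, is taken from the first of these. Here two distributions are compared directly, without a family joining them, and the range is described as well.

Notation is fixed in Section 2. General distributions are treated in Section 3 and densities in Section 4. The main estimate is proven in the appendix.

## 2. Background

Throughout, $F$ is nondegenerate, with mean $\mu$, finite variance $\sigma^2$ and quantile function $F^{-1}$. *Distributions which differ by a translation are identified.* Let $V_k$ be the set of partitions $0=t_0<t_1<\dots<t_k=1$, and let $\mu_j$ be the mean of $F^{-1}$ on the cell $(t_{j-1},t_j)$. The split function is

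$$B(t,k)=\sum_{j=1}^k(t_j-t_{j-1})\mu_j^2-\mu^2=\sigma^2-\sum_{j=1}^kD(t_{j-1},t_j),$$

where $D(a,b)=\min_c\int_a^b(F^{-1}(u)-c)^2\,du$. The maximum of $B$ over $V_k$ is attained, because $D$ is continuous and refining a partition does not decrease $B$. A maximizer is called *optimal*. The profile and the *gains* are

$$W_k=\sigma^2-\max_{t\in V_k}B(t,k),\qquad g_k=W_k-W_{k+1}.$$

The number $W_k^{1/2}$ is the $L^2$ distance from $F^{-1}$ to the step functions with at most $k$ steps. Hence $W_k\downarrow0$, and the gains determine the profile. Further, if $F_n$ is the empirical distribution function, then

$$\sup_k|W_k(F_n)^{1/2}-W_k(F)^{1/2}|\le\|F_n^{-1}-F^{-1}\|_2 .$$

The right side tends to zero a.s. for stationary ergodic observations. The profile is therefore the limit of the elbow plot under the mixing conditions of Serinko and Babu (1995).

Let $H$ be the Hilbert space of absolutely continuous functions $z$ on $[0,1]$ with $z(0)=z(1)=0$ and $z'\in L^2$. Its inner product is $(v,z)=\int v'z'$ and its norm is $\|\cdot\|$. The formula

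$$L(u)=\int_0^u(\mu-F^{-1}(v))\,dv$$

puts distributions in one-to-one correspondence with nonzero concave elements of $H$, and $\|L\|^2=\sigma^2$. Let $H_t$ consist of the elements of $H$ which vanish at every $t_j$. The projection $P_t$ onto $H_t^\perp$ is linear interpolation at the $t_j$, so $P_tL$ has slopes $\mu-\mu_j$. Consequently

$$B(t,k)=\|P_tL\|^2,\qquad \sigma^2-B(t,k)=\max_{z\in H_t}\{2(L,z)-\|z\|^2\}.\tag{1}$$

## 3. General distributions

The split function has a symmetry. For $\lambda>0$ put

$$\rho(u)=\lambda^{-1}(1-u)+\lambda u,\qquad \phi(u)=\lambda u/\rho(u).$$

The map $\phi$ multiplies the odds $u/(1-u)$ by $\lambda^2$. The isometry used below is the one behind Lévy's projective invariance of the Brownian bridge.

**Proposition 1.** *For every $F$ there are distinct distributions $F_\lambda$, $\lambda>0$, with $F_1=F$, whose split functions satisfy*

$$B_\lambda(t,k)=B\big((\phi(t_1),\dots,\phi(t_{k-1})),k\big)$$

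*for all $k$ and $t\in V_k$. All of them have the profile of $F$.*

**Proof.** Let $Uz=\rho\cdot(z\circ\phi)$. Since $\phi'=\rho^{-2}$ and $\rho''=0$,

$$[(Uz)']^2=(z'\circ\phi)^2\phi'+[\rho\rho'(z\circ\phi)^2]'.$$

Thus $U$ is an isometry of $H$. Its inverse is obtained by replacing $\lambda$ with $1/\lambda$, and it carries $H_{\phi(t)}$ onto $H_t$. The formula for $U$ preserves affine functions and pointwise infima, hence it preserves concavity. Let $F_\lambda$ correspond to $UL$. Its variance is $\sigma^2$, and (1) gives the identity.

The function $B(\cdot,2)$ is positive and continuous on $(0,1)$ and vanishes at both ends, so it has a smallest maximizer. Passing to $F_\lambda$ divides the odds of this point by $\lambda^2$. Hence the $F_\lambda$ are distinct. □

For smooth $L$ one has $(UL)''=\rho^{-3}L''\circ\phi$. Applied to the uniform, this shows that a density proportional to $x^{-3/2}$ on any compact subinterval of $(0,\infty)$ has $W_k=W_1/k^2$ for all $k$.

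The conditions for a sequence $(g_k)$ to be a sequence of gains are:

(P1) $g_1>0$, $g_1\ge g_2\ge\dots\ge0$ and $\sum g_k<\infty$;

(P2) $g_{2k}<g_k$ whenever $g_k>0$;

(P3) for some $\theta\in(1,2)$, $g_{\lfloor\theta k\rfloor}<g_k$ for all sufficiently large $k$ with $g_k>0$.

Condition (P1) is the known convexity. Condition (P2) limits the length of a straight piece of the profile. Condition (P3) is used only to arrange infinitely many atoms in an increasing sequence, and it is vacuous when $g_k$ is eventually zero. It is first shown that (P1) and (P2) are necessary, and then that the three together are sufficient. Necessity rests on the inequality of Wu (1991), whose equality case is needed.

**Lemma 1.** *If $0\le a<b<c\le d\le1$, then $D(a,c)+D(b,d)\le D(a,d)+D(b,c)$. Equality requires that $c=d$ or that $F^{-1}$ be constant on $(a,d)$.*

**Proof.** Suppose $c<d$. Let $m_1,m_2,m_3$ be the lengths of $(a,b),(b,c),(c,d)$, and let $x,y\ge0$ be the successive differences of the means of $F^{-1}$ on these intervals. By the analysis of variance identity, the right side exceeds the left by

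$$\frac{m_1m_3}{m_1+m_2+m_3}\left[\frac{m_1x^2}{m_1+m_2}+2xy+\frac{m_3y^2}{m_2+m_3}\right].$$

This vanishes only if $x=y=0$, in which case the monotone function $F^{-1}$ is constant on $(a,d)$. □

**Proposition 2.** *The gains of every $F$ satisfy (P1) and (P2). If $F^{-1}$ is continuous and strictly increasing, they are strictly decreasing.*

**Proof.** Suppose that partitions $s,t$ satisfy $s_{i-1}<t_j<t_{j+1}\le s_i$. Exchange them for

$$(s_0,\dots,s_{i-1},t_{j+1},\dots,1),\qquad (t_0,\dots,t_j,s_i,\dots,1).\tag{2}$$

The total number of cells is unchanged. By Lemma 1, the total of $D$ over the cells does not increase.

Let $s\in V_{k-1}$ and $t\in V_{k+1}$ be optimal, and let $j\ge1$ be least with $t_{j+1}\le s_j$. Then $j\le k-1$, the exchange applies with $i=j$, and both partitions in (2) have $k$ cells. Hence $2W_k\le W_{k-1}+W_{k+1}$. Together with $\sum g_k=\sigma^2$, this gives (P1).

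Suppose that equality holds here and that $F^{-1}$ is continuous and strictly increasing. Then $t_{j+1}=s_j$ and both partitions in (2) are optimal. At an interior point $a$ of an optimal partition, differentiation of $B$ shows that the two adjacent means add up to $2F^{-1}(a)$. Apply this at $a=t_{j+1}$ to $t$ and to the first partition in (2). It follows that $F^{-1}$ has the same mean on $(t_j,a)$ as on $(s_{j-1},a)$, which is impossible. This proves the last assertion.

Finally, suppose $g_k=g_{2k}=g>0$. Then $W_m+gm$ is minimal both at $m=k$ and at $m=2k+1$. Let $s\in V_k$ and $t\in V_{2k+1}$ be optimal. At least $k+1$ points of $t$ lie in the $k$ open cells of $s$, so $s_{i-1}<t_j<t_{j+1}<s_i$ for some $i,j$. By the minimality just noted, the exchange cannot decrease the total. Hence $F^{-1}$ is constant on $(s_{i-1},s_i)$.

If the two cells of $t$ adjacent to $t_j$ have different means, moving $t_j$ slightly to the left improves $t$. If their means are equal, merging them gives $g_{2k}=0$. Either conclusion is a contradiction. □

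**Theorem 1.** *Every sequence satisfying (P1)–(P3) is the sequence of gains of a discrete distribution. In particular:*

(a) *every strictly convex sequence decreasing to zero is a profile;*

(b) *a sequence with finitely many nonzero terms is a sequence of gains if and only if it satisfies (P1) and (P2).*

**Proof.** By scaling, assume $\sum g_i=1$. Only indices with $g_i>0$ are used. Divide them into the maximal runs $R_n=\{k_n,\dots,k_{n+1}-1\}$ on which $g_i$ is constant, with $k_1=1$. Then $|R_n|\le k_n$ by (P2), and $k_{n+1}\le\theta k_n$ for large $n$ by (P3). Put

$$\Delta_n=g_{k_n}-g_{k_{n+1}}>0,\qquad \varepsilon_i=2^{-i-7}\min\{\Delta_n:k_n\le i\}.$$

The first step is to arrange the indices from left to right. Once $1,\dots,k_n-1$ are arranged they form $k_n$ gaps, counting the outer ones. Place one member of $R_n$ in each of the $|R_n|$ rightmost gaps.

Fix an index already placed, and let $r_n$ be the number of gaps to its right before $R_n$ is inserted. If $|R_n|\le r_n$, nothing is inserted to its left and the ratio $r_n/k_n$ does not decrease. Otherwise $r_{n+1}=2r_n$, and for large $n$ the ratio grows by a factor of at least $2/\theta$. The ratio is at most one, so the second case occurs finitely often. Thus every index ends with finitely many indices to its left, and the arrangement is a sequence.

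The second step is to construct $L$. Choose points $u_i\in(0,1)$ which increase along the arrangement, and let

$$e_i(u)=\frac{\min(u,u_i)-uu_i}{\sqrt{u_i(1-u_i)}} .$$

These are concave unit vectors in $H$. For $u_i<u_j$,

$$(e_i,e_j)=\left[\frac{u_i(1-u_j)}{(1-u_i)u_j}\right]^{1/2}.$$

Hence the points can be chosen successively so that $(e_i,e_j)\le\min(\varepsilon_i,\varepsilon_j)$ for neighbors. Then $0<(e_i,e_j)\le\varepsilon_i$ for all $j\ne i$, and the points can accumulate only at 1.

Let $\pi_i$ be the projection of $e_i$ on the span of $e_1,\dots,e_{i-1}$, and let $\tilde e_i=(e_i-\pi_i)/\|e_i-\pi_i\|$. The $\tilde e_i$ are orthonormal. Being a linear interpolant of $e_i$, the function $\pi_i$ is concave and has corners only at the nearest of $u_1,\dots,u_{i-1}$ on either side of $u_i$. So it is a nonnegative combination of at most two $e_j$, and by the first step these belong to earlier runs than $i$. The coefficient of $e_j$ is at most $(\pi_i,e_j)=(e_i,e_j)\le\varepsilon_i$. Therefore

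$$\tfrac12\le\|e_i-\pi_i\|\le1,\qquad \|e_i-\tilde e_i\|\le4\varepsilon_i .$$

Define $L=\sum_i\sqrt{g_i}\,\tilde e_i$. In any partial sum which includes $j$, the coefficient of $e_j$ is at least

$$\sqrt{g_j}-2\sum_{i>j}\varepsilon_i\sqrt{g_i}\ge\tfrac12\sqrt{g_j}.$$

Thus $L$ is concave and piecewise linear with corners at the $u_i$. It corresponds to a discrete distribution of variance one.

The third step is to compute the profile. For a finite set $S$ of indices, let $B(S)$ be the squared norm of the projection of $L$ on the span of $\{e_i:i\in S\}$. Assigning each atom to a nearest cell mean does not increase the sum-of-squares. Hence, by (1), the maximum of $B(\cdot,k)$ is the maximum of $B(S)$ over $|S|\le k-1$. If there are at most $k-1$ indices, then $W_k=0$, as required. Otherwise one may take $|S|=k-1$. The set $\{1,\dots,k-1\}$ gives the value $G=\sum_{i<k}g_i$, and it remains to show that no $S$ gives more.

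Let $R_n$ be the first run not contained in $S$. If $S$ meets no later run, its span is that of $\{\tilde e_i:i\in S\}$, and $B(S)=\sum_Sg_i=G$. If $S$ meets a later run, then $\sum_Sg_i\le G-\Delta_n$. In this case write a unit vector of the span as

$$z=\sum_{i<k_n}\alpha_i\tilde e_i+\sum_{i\in S,\ i\ge k_n}\alpha_ie_i,$$

and let $\tilde z=\sum_S\alpha_i\tilde e_i$. Then $\|z-\tilde z\|\le\eta\|\tilde z\|$, where $\eta=4\sum_{i\ge k_n}\varepsilon_i\le\Delta_n/32$. It follows that $\|\tilde z\|\le1+2\eta$ and

$$|(L,z)|\le\Big(\sum_Sg_i\Big)^{1/2}+4\eta .$$

Hence $B(S)\le\sum_Sg_i+16\eta<G$. This proves $W_k=\sum_{i\ge k}g_i$.

Strictly decreasing gains satisfy (P2) and (P3), which gives (a). Part (b) follows with Proposition 2. □

Proposition 2 and part (a) yield the following.

**Corollary 1.** *If $F^{-1}$ is continuous and strictly increasing, then some discrete distribution has the same profile as $F$.*

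**Remark 1.** Sequences which satisfy (P1) and (P2) but not (P3) are left undecided.

**Remark 2.** Symmetry alone does not give uniqueness. Let $Y$ be asymmetric with mean zero and $|Y|\le1$, and let $\xi$ be an independent random sign. The variables $\xi(5+Y)$ and $\xi(5-Y)$ have different symmetric distributions with equal variances. For $k\ge2$ one has $W_k\le1$, so every point of the support is within $2+\sqrt2$ of an optimal center, and no center serves both halves. Hence both distributions have

$$W_k=\tfrac12\min_{0<i<k}\{W_i(Y)+W_{k-i}(Y)\}.$$

## 4. Densities on a compact interval

The regularity conditions for this section are:

(D1) $F$ has a density $f$ which vanishes off a compact interval, and on that interval is positive and absolutely continuous with $f'\in L^2$;

(D2) $I=\int f^{1/3}\,dx=1$;

(D3) $f$ takes the same value at the two ends of the interval.

Condition (D1) permits the change of variable below. Condition (D2) only fixes the scale, since $W_k/I^3$ is scale invariant. Condition (D3) selects one member of each family in Proposition 1, and it holds for symmetric densities.

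Assume (D1) and (D2). Following Panter and Dite (1951), use the variable $y=\int_{-\infty}^xf^{1/3}\in[0,1]$. Put $\psi(y)=f(x)^{-1/3}$, so that

$$dx=\psi\,dy,\qquad dF=\psi^{-2}dy .$$

Every positive absolutely continuous $\psi$ with $\psi'\in L^2$ and $\int\psi^{-2}=1$ arises from exactly one $F$. Define the *potential* of $F$ to be $q=\psi''/\psi$, understood as the functional

$$\langle q,v\rangle=-\int_0^1\psi'\,(v/\psi)'\,dy,\qquad v\in H.\tag{3}$$

If (D2) fails, the potential is that of the rescaled distribution. With $c_m(y)=1-\cos2\pi my$, set

$$a_m(q)=\langle q,c_m\rangle,\qquad b_m(q)=\langle q,\sin2\pi my\rangle,\qquad \|q\|_*=\sup_{m\ge1}\max(|a_m|,|b_m|).$$

The uniform distribution has $q=0$. If $f'$ is absolutely continuous and (D2) holds, then $q(y)=\frac12(f^{-2/3})''(x)$. So, at any scale,

$$\|q\|_*\le I\int f^{1/3}\,|(f^{-2/3})''|\,dx .$$

In particular, $\|q\|_*$ is small for a density on $[0,1]$ which is close to 1 in $C^2$.

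Let $A$ be the space of functions $v=\sum_{m\ge1}(\alpha_mc_m+\beta_m\sin2\pi my)$ with $\|v\|_A=\sum(|\alpha_m|+|\beta_m|)<\infty$. These are the real functions vanishing at 0 whose Fourier series converge absolutely. The norm is equivalent to $\sum_{m\in\mathbb Z}|\hat v(m)|$, so $\|vw\|_A\le C\|v\|_A\|w\|_A$. Here and below, $C$ denotes absolute constants.

For an absolutely continuous $v$, real or complex, which vanishes at 0 and 1, Carlson's inequality reads

$$\sum_m|\hat v(m)|\le C(\|v\|_2\|v'\|_2)^{1/2}.\tag{4}$$

(Split the sum at $|m|=\|v'\|_2/\|v\|_2$ and use the Cauchy–Schwarz inequality.) Thus $H$ embeds continuously in $A$. The dual $A^*$ has norm $\|\cdot\|_*$, and its elements correspond to arbitrary pairs of bounded sequences $(a_m),(b_m)$. Since the trigonometric polynomials in $H$ are dense in $H$, a potential of finite norm is the restriction of an element of $A^*$.

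For $s\in V_k$, and for $q$ either a potential or an element of $A^*$, define

$$T(q,s)=\sup_{w\in H_s}\Big\{2\int_0^1w-\|w\|^2-\langle q,w^2\rangle\Big\},\qquad W_k(q)=\inf_{s\in V_k}T(q,s).$$

The argument has three parts. First, the profile is expressed through $q$ by a Liouville transformation. Second, the maximizer in $T$ is shown to be close to a fixed periodic function, uniformly in $k$. Third, this is used to read $a_k(q)$ from $W_k$, up to an error which is a contraction.

**Lemma 2.** (a) *If $F$ satisfies (D1) and has potential $q$, then $W_k(F)=I^3W_k(q)$, and $\|w\|^2+\langle q,w^2\rangle>0$ for every nonzero $w\in H$.*

(b) *A distribution satisfying (D1)–(D3) is determined by its potential. It is symmetric if and only if all $b_m(q)$ vanish.*

(c) *Every $q\in A^*$ of sufficiently small norm is the potential of a distribution satisfying (D1)–(D3).*

**Proof.** (a) Assume (D2). Let $t(y)=\int_0^y\psi^{-2}$ and $t_j=t(s_j)$. The substitution $w=\psi\cdot(z\circ t)$ maps $H_t$ onto $H_s$. One has $\int w=\int z\,dF^{-1}=(L,z)$ and, by (3),

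$$\|w\|^2+\langle q,w^2\rangle=\int\psi^2[(w/\psi)']^2\,dy=\|z\|^2 .$$

Hence $T(q,s)=\sigma^2-B(t,k)$ by (1).

(b) Equation (3) is equivalent to the linear equation

$$\int\psi'v'+\langle q,\psi v\rangle=0\quad\text{for all }v\in H.\tag{5}$$

Let $\psi,\tilde\psi$ come from two such distributions with the same potential. Then $w=\psi/\psi(0)-\tilde\psi/\tilde\psi(0)$ lies in $H$ and solves (5). Taking $v=w$ and using (a) gives $w=0$. The normalization $\int\psi^{-2}=1$ then gives $\psi=\tilde\psi$. Reflection of $F$ replaces $(a_m,b_m)$ by $(a_m,-b_m)$, and the second assertion follows.

(c) With $\psi=1+w$, equation (5) becomes $(w,v)+\langle q,wv\rangle=-\langle q,v\rangle$. For small $\|q\|_*$, (4) and the Lax–Milgram lemma give a solution $w\in H$ with $\|w\|\le C\|q\|_*$. Thus $\psi>0$, and a constant multiple of it satisfies $\int\psi^{-2}=1$. □

Let $\bar s\in V_k$ be the equally spaced partition. Call $s$ *good for $q$* if $T(q,s)\le T(q,\bar s)$. Only good partitions matter in the definition of $W_k(q)$. Let $\mathcal Q(M,\delta)$ be the set of sums $q_0+q_1$, where $q_0\in C^1[0,1]$ satisfies $|q_0|,|q_0'|\le M$ and $\|q_1\|_*\le\delta$.

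Let $\omega$ be the function of period one equal to $y(1-y)/2$ on $[0,1]$. Put $\omega_k(y)=\omega(ky)$ and $\Lambda=4\pi^4/3$. The Fourier series of the Bernoulli polynomials give

$$\omega_k=\frac1{2\pi^2}\sum_{n\ge1}\frac{c_{nk}}{n^2},\qquad \Lambda\omega_k^2=\sum_{n\ge1}\frac{c_{nk}}{n^4}.\tag{6}$$

**Lemma 3.** *There are absolute constants $C_1,\delta_1>0$ and, for $M\ge0$ and $0<\delta\le\delta_1$, integers $k_0(M,\delta)$ with $k_0(0,\delta)=1$, such that the following holds. If $k\ge k_0(M,\delta)$, if $q,\tilde q\in\mathcal Q(M,\delta)$, and if $s\in V_k$ is good for $q$, then $T(\tilde q,s)$ is attained at a unique $w$, and*

$$\|k^4w^2-\omega_k^2\|_A\le C_1\delta^{1/4}.$$

*Further, $k^2W_k(q)\to1/12$ as $k\to\infty$.*

The proof is in the appendix.

**Lemma 4.** *Fix $k$, $v\in A$ and $\mathcal Q\subset A^*$. Suppose that whenever $q,\tilde q\in\mathcal Q$ and $s\in V_k$ is good for $q$, the supremum $T(\tilde q,s)$ is attained at a $w$ with $\|k^4w^2-v\|_A\le\eta$. Then, for $q,\tilde q\in\mathcal Q$,*

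$$|k^4(W_k(q)-W_k(\tilde q))+\langle q-\tilde q,v\rangle|\le\eta\|q-\tilde q\|_* .$$

**Proof.** Using $w$ as a trial function for $T(q,s)$ gives

$$k^4T(q,s)\ge k^4T(\tilde q,s)-\langle q-\tilde q,k^4w^2\rangle\ge k^4W_k(\tilde q)-\langle q-\tilde q,v\rangle-\eta\|q-\tilde q\|_* .$$

Take the infimum over good $s$, and then interchange $q$ and $\tilde q$. □

For the rest of this section, $\delta\le\delta_1$ is a fixed absolute constant, so small that $\Lambda C_1\delta^{1/4}\le0.4$ and that Lemma 2(c) applies when $\|q\|_*\le\delta$.

**Theorem 2.** (a) *Two symmetric distributions which satisfy (D1), have potentials of norm at most $\delta$, and have the same profile are equal.*

(b) *Let $|d_k|\le\delta/(2\Lambda)$ and $|\beta_m|\le\delta$ for all $k,m\ge1$. Among the distributions satisfying (D1)–(D3) with $\|q\|_*\le\delta$, exactly one has*

$$W_k=\frac1{12k^2}+\frac{d_k}{k^4}\quad(k\ge1),\qquad b_m(q)=\beta_m\quad(m\ge1).$$

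*It is symmetric if and only if all $\beta_m$ vanish.*

**Proof.** By (6), $\|\Lambda\omega_k^2-c_k\|_A=\sum_{n\ge2}n^{-4}<0.1$. The maximizers in Lemma 3 therefore satisfy

$$\|\Lambda k^4w^2-c_k\|_A\le\tfrac12 .\tag{7}$$

Lemma 4 now gives, for $q,\tilde q\in\mathcal Q(M,\delta)$ and $k\ge k_0(M,\delta)$,

$$|\Lambda k^4(W_k(q)-W_k(\tilde q))+a_k(q-\tilde q)|\le\tfrac12\|q-\tilde q\|_* .\tag{8}$$

In this proof $M=0$, so (8) holds for all $k\ge1$.

(a) By Lemmas 2 and 3, $I^3=\lim12k^2W_k$. Hence the two distributions have the same $I$, and (D2) may be assumed. Their sine coefficients vanish, so $\|q-\tilde q\|_*=\sup_k|a_k(q-\tilde q)|$. Then (8) yields

$$\|q-\tilde q\|_*\le2\Lambda\sup_kk^4|W_k(q)-W_k(\tilde q)| .\tag{9}$$

The right side is zero, and Lemma 2(b) applies.

(b) For a sequence $a$ with $\sup|a_k|\le\delta$, let $q$ have coefficients $(a_m),(\beta_m)$. Put

$$\Gamma(a)_k=a_k+\Lambda\big(k^4W_k(q)-k^2/12-d_k\big).$$

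Since $W_k(0)=1/(12k^2)$, (8) with $\tilde q=0$ shows that $\Gamma$ maps the closed ball of radius $\delta$ in $\ell^\infty$ into itself. By (8) it is a contraction with constant $1/2$, so it has a unique fixed point. Lemma 2 converts this into the required distribution. □

Taking $d_k=0$ gives the following.

**Corollary 2.** *There is a family of distinct densities satisfying (D1), indexed by a ball of $\ell^\infty$, each of which has $W_k=1/(12k^2)$ for every $k$.*

**Remark 3.** The order $k^{-4}$ in (b) cannot be enlarged. If $d_k=(-1)^kd$ for large $k$, the second difference of the prescribed sequence is $k^{-4}(\frac12-4(-1)^kd+o(1))$. For $d>1/8$ this violates (P1). Inequality (9) shows that, on the same scale, recovery is stable for the symmetric distributions of (a) normalized by (D2).

Consideration is now given to densities far from the uniform.

**Theorem 3.** *Let $\mathcal K$ be a compact subset of $L^1(0,1)$. There is an $N$ such that, among the symmetric distributions which satisfy (D1) and have potential in $\mathcal K$, each is determined by $(W_k)_{k>N}$ together with $a_1(q),\dots,a_N(q)$.*

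For example, this applies to the symmetric densities on $[-1,1]$ for which $1/f$, $f$ and the first three derivatives of $f$ are bounded by a given constant.

**Proof.** Smooth functions are dense in $L^1$ and $\|\cdot\|_*\le2\|\cdot\|_1$. By compactness, $\mathcal K\subset\mathcal Q(M,\delta)$ for some $M$. Take $N=k_0(M,\delta)$. Two distributions with the same data have the same $I$, as before. By (8), $|a_k(q-\tilde q)|\le\frac12\|q-\tilde q\|_*$ for $k>N$. All other coefficients of $q-\tilde q$ vanish. Hence $q=\tilde q$, and Lemma 2(b) applies. □

The densities proportional to $(1+\gamma x^2)^{-3/2}$ on $[-1,1]$, with $\gamma>-1$, have constant potentials. They range from sharply U-shaped to sharply peaked. Near them the additional numbers of Theorem 3 are not needed.

**Theorem 4.** *Let the constant $c$ be the potential of one of these densities. There is a $\delta_c>0$ such that, among the symmetric distributions satisfying (D1) with $\|q-c\|_*\le\delta_c$, each is determined by its profile.*

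**Proof.** By Theorem 2, assume $c\ne0$. Lemma 2(a) with $w=\sin\pi y$ gives $c>-\pi^2$. Hence the form $\|w\|^2+c\int w^2$ is equivalent to $\|w\|^2$.

On a cell of length $l$, the maximizer for $T(c,s)$ solves $-w''+cw=1$ with zero boundary values. It is positive, symmetric and strictly increasing on the first half of the cell. The cell contributes $\tau(l)$ to $T(c,s)$, where $\tau'(l)=c^{-1}\tanh^2(\sqrt c\,l/2)$ is strictly increasing on $[0,1]$ for either sign of $c$. So $\bar s$ is the only minimizer of $T(c,\cdot)$ on the closure of $V_k$. Let $w_k$ be the maximizer for $T(c,\bar s)$.

The first step is to show that, for each $\eta>0$, the hypothesis of Lemma 4 holds for all $k$, with $v=k^4w_k^2$ and with $\mathcal Q$ a sufficiently small ball about $c$. Choose $\delta'\le\delta$ with $2C_1\delta'^{1/4}\le\eta$. For $k\ge k_0(|c|,\delta')$ the radius $\delta'$ suffices, because Lemma 3 applies to both $w$ and $w_k$.

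Fix one of the remaining values of $k$ and let $q,\tilde q\to c$. By (4), $T(q,s)\to T(c,s)$ uniformly in $s$, so the partitions good for $q$ tend to $\bar s$. The maximizer for $T(\tilde q,s)$ differs in $H$ from that for $T(c,s)$ by $O(\|\tilde q-c\|_*)$, and the latter depends continuously on $s$. Thus $w\to w_k$ in $H$, and $w^2\to w_k^2$ in $A$. A smaller radius therefore serves for these finitely many $k$ as well.

The second step is to invert the linear part. Since $w_k^2$ is even and has period $1/k$, one may write $\Lambda k^4w_k^2=\sum_n\alpha_{kn}c_{nk}$. Here $\alpha_{k1}>0$, because $w_k^2$ increases on the first half of its period. By (7), for $k\ge k_1=k_0(|c|,\delta)$,

$$|\alpha_{k1}-1|+\sum_{n\ge2}|\alpha_{kn}|\le\tfrac12 .$$

Suppose two symmetric distributions with potentials in the ball have the same profile. They have the same $I$. With $r=q-\tilde q$, Lemma 4 gives

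$$\Big|\sum_n\alpha_{kn}a_{nk}(r)\Big|\le\Lambda\eta\|r\|_*\qquad(k\ge1).$$

It follows that $\sup_{k\ge k_1}|a_k(r)|\le2\Lambda\eta\|r\|_*$. Solving successively for $a_{k_1-1}(r),\dots,a_1(r)$ gives $\|r\|_*\le K\eta\|r\|_*$, where $K$ depends only on $c$. Choose $\eta<1/K$. Then $r=0$, and Lemma 2(b) completes the proof. □

**Remark 4.** Whether the profile separates all symmetric distributions satisfying (D1) is not settled here. The distributions in Remark 2 have disconnected support.

## Appendix

Lemma 3 is proven here, in four steps. Now $\delta$ is any number in $(0,\delta_1]$, where $\delta_1$ is a sufficiently small absolute constant. All $O(\cdot)$ terms have absolute constants.

For $s\in V_k$ put

$$h_j=k(s_j-s_{j-1}),\qquad h_*=\max_jh_j,\qquad \ell=h_*/k,\qquad E^2=k\sum_j(h_j-1)^2(h_j+2).$$

Let $w_0(y)=(y-s_{j-1})(s_j-y)/2$ on the $j$th cell. Then $(w_0,v)=\int v$ for $v\in H_s$. Since $\sum h_j=k$,

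$$k^4\|w_0\|^2=\frac k{12}\sum_jh_j^3=\frac{k^2+E^2}{12}.\tag{10}$$

For $v\in H_s$ one has $\|v\|_2\le\ell\|v\|$, so (4) gives

$$\|v\|_A\le C\ell^{1/2}\|v\| .\tag{11}$$

Hence, for $q\in\mathcal Q(M,\delta)$ and $v,z\in H_s$,

$$|\langle q,vz\rangle|\le\vartheta(\ell)\|v\|\|z\|,\qquad \vartheta(\ell)=C_0\delta\ell+M\ell^2,\tag{12}$$

with $C_0$ absolute. It follows that $T(q,s)\ge\|w_0\|^2/(1+\vartheta(\ell))$. If $\vartheta(\ell)<1$, then also $T(q,s)\le\|w_0\|^2/(1-\vartheta(\ell))$.

*Step 1: the cells of a good partition have comparable lengths.* Take $C_0\delta_1\le1/4$ and $k^2\ge4M$, so that $\vartheta(1/k)\le1/2$. If $s$ is good for $q$, the bounds on $T$ give

$$\frac1k\sum_jh_j^3=1+\frac{E^2}{k^2}\le\frac{1+\vartheta(\ell)}{1-\vartheta(1/k)} .\tag{13}$$

The right side is at most $2(2+M)$, so $\ell^3\le2(2+M)k^{-2}$. Choose $k_0$ so that $k\ge k_0$ assures both $k^2\ge4M$ and, through this bound, $M\ell\le\delta$. For $M=0$ one may take $k_0=1$.

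Now $\vartheta(1/k)\le\vartheta(\ell)\le C\delta\ell\le1/2$, and (13) gives

$$\sum_j(h_j-1)^2(h_j+2)\le C\delta h_* .$$

The term with $h_j=h_*$ shows that $(h_*-1)^2\le C\delta$. Substituting this back, one finds for small $\delta_1$

$$\tfrac12\le h_j\le2,\qquad E^2\le k,\qquad M/k\le\delta,\qquad \vartheta(\ell)\le C\delta/k.\tag{14}$$

*Step 2: the shape of $w_0$.* Let $\chi$ be piecewise linear with $\chi(s_j)=j$, and let $\zeta(y)=\chi(y)-ky$. Then $\zeta\in H$ and

$$\|\zeta\|^2=k\sum_j(h_j-1)^2/h_j\le E^2 .$$

By (6),

$$\omega\circ\chi-\omega_k=\frac1{2\pi^2}\operatorname{Re}\sum_{n\ge1}n^{-2}e^{2\pi inky}\big(1-e^{2\pi in\zeta}\big).$$

The last factor vanishes at 0 and 1, is bounded by 2, and has a derivative of $L^2$ norm at most $2\pi nE$. By (4), the absolute values of its Fourier coefficients add up to at most $C(nE)^{1/2}$. Multiplication by $e^{2\pi inky}$ only shifts the coefficients. Summation over $n$ gives $\|\omega\circ\chi-\omega_k\|_A\le CE^{1/2}$.

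On the $j$th cell $k^2w_0=h_j^2\,\omega\circ\chi$. So $k^2w_0-\omega\circ\chi$ lies in $H_s$ and has $H$ norm at most $CE$. By (11) and (14), its $A$ norm is at most $CEk^{-1/2}\le CE^{1/2}$. Therefore

$$\|k^2w_0-\omega_k\|_A\le CE^{1/2}.\tag{15}$$

*Step 3: the effect of the potential.* Let $\tilde q$ be any element of $\mathcal Q(M,\delta)$. By (12) and (14), $T(\tilde q,s)$ has a unique maximizer $w$, characterized by

$$(w-w_0,v)=-\langle\tilde q,wv\rangle\qquad(v\in H_s).$$

Thus $\|w-w_0\|\le\vartheta(\ell)\|w\|$. Since $\|w_0\|\le C/k$, this and (11) give

$$\|w-w_0\|\le C\delta k^{-2},\qquad \|k^2(w-w_0)\|_A\le C\delta .\tag{16}$$

Further, $T(\tilde q,s)=(w,w_0)=\|w_0\|^2-\langle\tilde q,ww_0\rangle$. By (10), (12), (14) and (16),

$$k^4T(\tilde q,s)=\frac{k^2+E^2}{12}-\langle\tilde q,k^4w_0^2\rangle+O(\delta^2).\tag{17}$$

*Step 4: $E$ is small.* Apply (17) with $\tilde q=q$ both to $s$ and to $\bar s$. The partition $\bar s$ is itself good, and for it $E=0$ and $k^2w_0=\omega_k$. Since $s$ is good,

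$$E^2/12\le|\langle q,k^4w_0^2-\omega_k^2\rangle|+C\delta^2 .$$

Write $q=q_0+q_1$ as in the definition of $\mathcal Q(M,\delta)$. By (15) and $\|\omega_k\|_A=1/12$, the contribution of $q_1$ to the right side is at most $C\delta(1+E)$.

On the $j$th cell, $q_0$ varies by at most $2M/k$, while $k^4w_0^2$ is bounded and has mean $h_j^4/120$. Also $\sum_j|h_j-1|\le E$ by the Cauchy–Schwarz inequality. Hence

$$\int q_0\,k^4w_0^2=\frac1{120}\int q_0+O\big(M(1+E)/k\big).$$

The same holds with $\omega_k^2$ in place of $k^4w_0^2$. By (14), the contribution of $q_0$ is also at most $C\delta(1+E)$. Thus $E^2\le C\delta(1+E)$, and so $E\le C\delta^{1/2}$.

Now (15) and (16) give $\|k^2w-\omega_k\|_A\le C\delta^{1/4}$. The product inequality in $A$ then gives the required bound on $\|k^4w^2-\omega_k^2\|_A$. Finally, (17) shows that $k^4T(q,s)=k^2/12+O(1+M)$ for every good $s$. Hence $k^2W_k(q)\to1/12$. This completes the proof of Lemma 3. □

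## References

Aggarwal, A., B. Schieber and T. Tokuyama (1994), Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications, *Discrete Comput. Geom.* **12**, 263–280.

Baracco, L., O. Bernardi and A. Nardi (2024), Area spectral rigidity for axially symmetric symplectic billiard tables, arXiv:2410.12644.

Bernstein, S.N. (1938), Sur le problème inverse de la théorie de la meilleure approximation des fonctions continues, *C. R. Acad. Sci. Paris* **206**, 1520–1523.

Borg, G. (1946), Eine Umkehrung der Sturm–Liouvilleschen Eigenwertaufgabe, *Acta Math.* **78**, 1–96.

De Simoi, J., V. Kaloshin and Q. Wei (2017), Dynamical spectral rigidity among $\mathbb Z_2$-symmetric strictly convex domains close to a circle, *Ann. of Math.* **186**, 277–314.

Fierobe, C., A. Sorrentino and A. Vig (2024), Deformational spectral rigidity of axially-symmetric symplectic billiards, arXiv:2410.13777.

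Graf, S. and H. Luschgy (2000), *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math. 1730 (Springer, Berlin).

Grønlund, A., K.G. Larsen, A. Mathiasen, J.S. Nielsen, S. Schneider and M. Song (2017), Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D, arXiv:1701.07204.

Hartigan, J.A. (1978), Asymptotic distributions for clustering criteria, *Ann. Statist.* **6**, 117–131.

Panter, P.F. and W. Dite (1951), Quantization distortion in pulse-count modulation with nonuniform spacing of levels, *Proc. IRE* **39**, 44–48.

Pollard, D. (1981), Strong consistency of $k$-means clustering, *Ann. Statist.* **9**, 135–140.

Pollard, D. (1982), A central limit theorem for $k$-means clustering, *Ann. Probab.* **10**, 919–926.

Pöschel, J. and E. Trubowitz (1987), *Inverse Spectral Theory* (Academic Press, Boston).

Serinko, R.J. and G.J. Babu (1992), Weak limit theorems for univariate $k$-mean clustering under a nonregular condition, *J. Multivariate Anal.* **41**, 273–296.

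Serinko, R.J. and G.J. Babu (1995), Asymptotics of $k$-mean clustering under non-i.i.d. sampling, *Statist. Probab. Lett.* **24**, 57–66.

Tibshirani, R., G. Walther and T. Hastie (2001), Estimating the number of clusters in a data set via the gap statistic, *J. Roy. Statist. Soc. Ser. B* **63**, 411–423.

Wu, X. (1991), Optimal quantization by matrix searching, *J. Algorithms* **12**, 663–673.
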